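# A Short Proof of the Approximation Guarantees for Diversifying Greedy Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversifying greedy sampling, due to Neumann, Bossek and Neumann, produces many good solutions to a monotone optimisation problem by reserving part of the budget for random choices. This paper derives both of their approximation guarantees from one averaging lemma. For the general case of a knapsack constraint, the lemma is applied only once, to the final greedy set, and the usual recurrence is not needed. The shorter proof also gives a stronger bound, which is linear rather than quadratic in the submodularity ratio. For a uniform constraint, the lemma yields the classical argument.

## Introduction

Greedy algorithms are the standard tool for maximising a monotone submodular function under a budget $B$. Neumann, Bossek and Neumann (2020), cited below as NBN, use them to obtain a whole population of solutions. They spend at most $B-m$ greedily and fill the rest of the budget at random. Their main result is that a small margin $m$ hardly affects the guarantee. For a knapsack constraint and a monotone function with submodularity ratio $\alpha$, their Theorem 3 states that every sampled solution $P_i$ satisfies

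$$
f(P_i)\ \ge\ \frac{\alpha}{2}\left(1-e^{-\alpha+o(1)}\right)f(OPT)\qquad\text{if }\alpha m=o(B). \tag{1}
$$

Their Theorem 1 gives a better ratio when all costs are $1$.

### Related work

The analysis of NBN descends from Nemhauser, Wolsey and Fisher (1978), who showed that each greedy step closes a fixed fraction of the gap to the optimum. Wolsey (1982) and Khuller, Moss and Naor (1999) used this recurrence for knapsack constraints, and Qian et al. (2017) incorporated the submodularity ratio. Baliga, Xie and Byju (2026, Proposition 7) give a compact version of Wolsey's argument for $\alpha=1$. It solves the recurrence and then optimises over the fraction of the budget used.

For $\alpha=1$, two arguments without a recurrence are known to give the ratio $1/3$, and they are the closest to ours. The first is density thresholding (Yu, Xu and Cui 2016; Huang, Kakimura and Yoshida 2017; see also Badanidiyuru and Vondrák 2014). It concerns different algorithms, which guess the optimal value and accept elements whose gain per unit cost reaches a threshold. The second is the analysis of Amanatidis et al. (2020, Lemmas 2 and 3), specialised to monotone functions and no sampling. It applies to the greedy algorithm, and works by maintaining a fractional copy of the optimum through a sequence of exchanges.

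We borrow the use of a single density threshold from the first of these. Averaging over the optimum goes back to Nemhauser, Wolsey and Fisher. Adding the value of a rejected element to that of the greedy set is the textbook device for the linear knapsack problem.

### Our contribution

We prove (1) by following one element. If the final greedy set is far from optimal, some element of $OPT$ outside it had a large gain per unit cost throughout the run. Everything accepted before this element was at least as good, and together with it exceeds the greedy budget.

This gives the ratio $\beta/(2+\beta)$ with $\beta=\alpha(1-m/B)$ for every margin, which implies (1). The proof has no recurrence, no exchange process and no distinction between large and small elements. For $m=0$ the ratio is at least $\alpha/3$, whereas the ratio of NBN is at most $\alpha^2/2$. We are not aware of an earlier bound linear in $\alpha$ for this algorithm.

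We also prove the guarantee for uniform constraints, correcting a misprint and removing the assumption that $\alpha$ is constant. That proof is the classical one, and our claim of a simpler method concerns the knapsack theorem only. We do not revisit the counting and entropy results of NBN.

The next section fixes notation and proves the lemma. Uniform constraints come next, followed by knapsack constraints and the limits of the argument.

## Problem Formulation

Let $V$ be a finite set and let $f\colon 2^V\to\mathbb R_{\ge0}$ be monotone. Write $f(v\mid A)=f(A\cup\{v\})-f(A)$ for the gain of $v$ at $A$. The submodularity ratio $\alpha=\alpha_f$ used by NBN is the largest number in $[0,1]$ such that

$$
f(v\mid A)\ \ge\ \alpha\, f(v\mid X)\qquad\text{for all }A\subseteq X\subseteq V,\ v\notin X. \tag{2}
$$

Each element has a cost $c(v)>0$, and $c(X)=\sum_{v\in X}c(v)$. Given a budget $B>0$, a set $X$ is feasible if $c(X)\le B$. Elements costing more than $B$ can never be used and are discarded. Let $OPT$ be a feasible set of maximum value, and fix a margin $0\le m\le B$.

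**Lemma 1.** *Let $S\subseteq V$ satisfy $\Delta:=f(OPT)-f(S)>0$. Then there is an element $v\in OPT\setminus S$ such that*

$$
\frac{f(v\mid A)}{c(v)}\ \ge\ \frac{\alpha\Delta}{B}\qquad\text{for every }A\subseteq S.
$$

*Proof.* Add the elements of $OPT\setminus S$ to $S$ one at a time. Their gains sum to at least $\Delta$ by monotonicity, and their costs sum to at most $B$. So one of them, say $v$, added to a set $X\supseteq S$, has $f(v\mid X)/c(v)\ge\Delta/B$. Now apply (2). ∎

## Guarantees for Uniform Constraints

In this section all costs are $1$, and $B$ and $m$ are integers.

### Diversifying Greedy Sampling

The algorithm DGS builds a set $S$ from $\emptyset$ by repeatedly adding an element of largest gain, until $|S|=B-m$ or $S=V$. It outputs $\mu$ random feasible supersets $P_1,\dots,P_\mu$ of $S$.

**Theorem 1.** *Every solution produced by DGS satisfies*

$$
f(P_i)\ \ge\ \left(1-(1-\alpha/B)^{B-m}\right)f(OPT)\ \ge\ (1-m/B)(1-e^{-\alpha})\,f(OPT).
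$$

*Proof.* As $f(P_i)\ge f(S)$, we may assume $f(S)<f(OPT)$ for the first inequality. Then $S\neq V$, so there are $B-m$ steps. By Lemma 1, applied to the current set, each step closes at least an $\alpha/B$ fraction of the gap to $f(OPT)$. The initial gap is at most $f(OPT)$, which gives the first inequality. The second follows from $1-t\le e^{-t}$ and convexity:

$$
(1-\alpha/B)^{B-m}\ \le\ e^{-\alpha(1-m/B)}\ \le\ (1-m/B)\,e^{-\alpha}+m/B. \qquad ∎
$$

Since $(1-\alpha/B)^B\le e^{-\alpha}$, the first ratio is at least $1-e^{-\alpha}(1-\alpha/B)^{-m}$ whenever this expression is defined. The second is $(1-o(1))(1-e^{-\alpha})$ for $m=o(B)$. These are the two assertions of Theorem 1 of NBN. Their printed formula has an unmatched parenthesis. Its other reading, $(1-e^{-\alpha})(1-\alpha/B)^{-m}$, cannot be intended, as it exceeds $1$ for $\alpha=m=1$ and $B=2$.

## Guarantees for Knapsack Constraints

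We return to arbitrary costs. This section uses Lemma 1 but not Theorem 1.

### Generalized Diversifying Greedy Sampling

The algorithm GDGS works as follows, with ties broken arbitrarily.

1. Start with $A=\emptyset$. While unexamined elements remain, examine one, $u$, that maximises $f(u\mid A)/c(u)$. Add it to $A$ if $c(A)+c(u)\le B-m$, and reject it otherwise. Call the final set $S$.
2. Let $\{y\}$ be a feasible singleton of largest value, and let $T$ be the better of $S$ and $\{y\}$.
3. Output $\mu$ random feasible supersets $P_1,\dots,P_\mu$ of $T$.

The pseudocode of NBN leaves $y$ undefined. Step 2 is the standard choice, made by Qian et al. (2017), whose analysis they follow. The other natural choice is treated after the proof. The distribution used in Step 3 does not matter.

**Theorem 2.** *Let $\beta=\alpha(1-m/B)$. Every solution produced by GDGS satisfies*

$$
f(P_i)\ \ge\ \frac{\beta}{2+\beta}\,f(OPT).
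$$

*Proof.* As $f(P_i)\ge f(T)\ge f(S)$, we may assume $f(S)<f(OPT)$. Put $\rho=\alpha\,(f(OPT)-f(S))/B$. Lemma 1 gives an element $v\in OPT\setminus S$ whose gain per unit cost is at least $\rho$ throughout the run. In particular, $f(\{v\})\ge f(v\mid\emptyset)\ge\rho\,c(v)$.

Let $A$ be the current set when $v$ is rejected, so that $c(A)+c(v)>B-m$. Each $u\in A$ was preferred to $v$ and therefore gained at least $\rho\,c(u)$. Hence $f(A)\ge\rho\,c(A)$, and

$$
2f(T)\ \ge\ f(A)+f(\{v\})\ \ge\ \rho\,(B-m)\ \ge\ \beta\,\bigl(f(OPT)-f(T)\bigr).
$$

Rearranging gives the claim. ∎

The exponential function is needed only to compare this ratio with (1). Since $k!\ge2^{k-1}$ and $0\le\beta\le1$,

$$
e^{\beta}\ \le\ 1+\sum_{k\ge1}\frac{\beta^k}{2^{k-1}}\ =\ \frac{2+\beta}{2-\beta}.
$$

Equivalently,

$$
\frac{\beta}{2+\beta}\ \ge\ \frac12\left(1-e^{-\beta}\right)\ =\ \frac12\left(1-e^{-\alpha+\alpha m/B}\right). \tag{3}
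$$

For $\alpha m=o(B)$ this proves (1), with the leading factor $\alpha/2$ improved to $1/2$.

By comparison, the proof of NBN bounds the gain in each step, unrolls these bounds into a product, and estimates the product by equalising the costs. It then passes to an exponential and splits $f(S\cup\{y\})$ into two parts. That split costs a second factor $\alpha$. The proof above never evaluates $f$ on the overfull set $A\cup\{v\}$, so it needs no split.

**Remark.** The bound (1) also holds if $y$ is taken to be the first rejected element. Take $v$ and $\rho$ as above, and let $A$ be the current set when $y$ is rejected. The element $v$ is still a candidate at that step, so $f(A)\ge\rho\,c(A)$ and $f(y\mid A)\ge\rho\,c(y)$. By (2), $f(\{y\})\ge\alpha\rho\,c(y)$. Thus

$$
2f(T)\ \ge\ \alpha\rho\,(B-m)\ \ge\ \alpha\beta\,\bigl(f(OPT)-f(T)\bigr).
$$

The resulting ratio is $\alpha\beta/(2+\alpha\beta)\ge\alpha\beta/(2+\beta)$, and (3) gives (1).

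### Limitations of the Argument

The constant in Theorem 2 is not optimal. For $\alpha=1$ and $m=0$ it is $1/3$, against $(1-1/e)/2\approx0.316$ in (1). In that case Wolsey's argument gives about $0.358$, and the computer-assisted analysis of Baliga, Xie and Byju gives the exact ratio, about $0.429$.

The linear dependence on $\alpha$ is optimal, however. Let $0<\alpha<1$ and $m=0$, take unit costs, and let $V$ be the disjoint union of sets $G$ and $O$, each of size $B\ge2$. Define

$$
f(X)=\alpha|X|+(1-\alpha)\max\{|X\cap O|-1,\,0\}.
$$

Every gain is $\alpha$ or $1$, and the gain of an element of $O$ rises from $\alpha$ to $1$ once another is present. So the submodularity ratio is exactly $\alpha$. If ties are broken in favour of $G$, then GDGS outputs $G$, of value $\alpha B$, while $f(O)=B-1+\alpha$. The quotient tends to $\alpha$ as $B$ grows. For $m=0$, Theorem 2 is therefore within a factor $2+\alpha\le3$ of the true worst case.

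## Conclusions

The knapsack guarantee for diversifying greedy sampling follows from averaging once over the optimum and looking at the moment when the resulting element is rejected. This replaces the greedy recurrence, covers every margin, and gives the correct order of dependence on the submodularity ratio. Applying the same lemma at every step recovers the guarantee for uniform constraints.
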